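\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbf T}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[Conditioning of random banded Toeplitz matrices]{The logarithm of the condition number of a random banded Toeplitz matrix with continuous entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

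\begin{abstract}
Let $T_n$ be an $n\times n$ Toeplitz matrix with $r$ diagonals on one side of the main diagonal and $s$ on the other, where $r$ and $s$ are both of order $m=r+s\to\infty$. The coefficients are iid, real and centered, with all moments finite and a bounded density that is bounded below on some interval. We determine the asymptotic law of $\log\kappa(T_n)$ for all $n\ge m^{1+\delta}$, and for all $n\ge m(\log m)^{C_0}$ if the tails are exponential. It is the law of the maximum modulus of an explicit Gaussian Fourier series. For a symmetric band there are three regimes. If $n\ll m^2$, then $\log\kappa(T_n)\sim 1.9159\ldots\sqrt{(n/m)\log(m^2/n)}$, with the same constant for all these distributions. If $n\asymp m^2$, it is random of order $\sqrt m$, and if $n\gg m^2$, it is $nm^{-3/2}$ times an asymptotically half-normal variable. In particular, a symmetric band is typically ill conditioned too. For this class of entries and bands, our result corrects the first part of a theorem of Manrique and replaces the lower bound in its second part by exact asymptotics.
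\end{abstract}
\maketitle

\section{Introduction}

The condition number $\kappa(A)=\|A\|\|A^{-1}\|$ measures how much the solution of a linear system with matrix $A$ can amplify errors in the data. We study it for the banded Toeplitz matrices
\[
T_n=(\xi_{r+j-k})_{j,k=0}^{n-1},
\]
where $\xi_0,\dots,\xi_m$ are independent and identically distributed (iid), $m=r+s$, and $\xi_j=0$ for all other $j$. Transposition exchanges the two sides of the band and preserves $\kappa$. The \emph{symbol} of $T_n$ is
\[
P(z)=z^{-r}G(z),\qquad G(z)=\sum_{j=0}^m\xi_jz^j .
\]

For a fixed symbol the behavior as $n\to\infty$ is classical \cite{AB,BG,RT}. The sequence $(T_n)$ is \emph{stable}, meaning $\limsup_n\|T_n^{-1}\|<\infty$, exactly when $G$ has no zero on the unit circle $\T$ and has $r$ zeros inside it. If there is no zero on $\T$ and the number inside differs from $r$, then $\|T_n^{-1}\|$ grows at least exponentially. The constants in these statements depend on the symbol, so they do not describe a band that grows with $n$.

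For random signs, Yakir \cite{Y} proved that $m/2+o(m)$ zeros lie inside $\T$ with probability tending to one. Manrique \cite{M} took up this method for more general coefficients and applied it to $T_n$. His Theorem 2.1 makes two assertions, each with probability bounded away from zero. For $r=s$ it asserts that $(T_n)$ is stable. For $r\ne s$ it asserts that
\begin{equation}\label{eq:old}
\|T_n^{-1}\|\ge c\,[2m^3(\log m)^4]^{-m}e^{\alpha_mn},\qquad \alpha_m\sim\frac1{2m^2(\log m)^3}.
\end{equation}
This bound has content once $n$ is of order $m^3(\log m)^4$.

Kawada \cite{K} has since shown that, for real Gaussian coefficients, the number of zeros inside $\T$ is asymptotically normal with variance $\sim c_*m$, where
\begin{equation}\label{eq:cstar}
c_*=\frac1\pi\int_\R\frac{\rho_*'(u)^2}{1-\rho_*(u)^2}\dd u=0.305897\ldots,\qquad \rho_*(u)=\frac{\sin(u/2)}{u/2}.
\end{equation}
He also obtained the variance constant $c_*+(\E\xi_0^4-3)/12$ for random signs and for symmetric laws of variance one with bounded density and all moments. Related Gaussian variance formulas are in \cite{BF,KN}. His central limit theorem is already incompatible with the first assertion of \cite{M}. The proof of that assertion uses a bound on the \emph{proportion} of zeros inside $\T$ as though it were a bound on their \emph{number}.

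In this work we find the asymptotic law of $\log\kappa(T_n)$ when $m$ and $n$ grow together. The number of zeros inside $\T$ is not enough for this. What matters is the winding of $P$ along arcs of length about $n/m^2$. We show that a linear filter applied to the derivative of $\arg P$ gives $\log\kappa(T_n)$, up to an error of smaller order, for most realizations. We then prove that the filtered process is asymptotically Gaussian. For $r=s$ and $n\gg m^2$, the exponent $\alpha_m$ of \eqref{eq:old} is replaced by a random quantity of order $m^{-3/2}$. For $|r-s|\asymp m$ it is replaced by an explicit multiple of $1/m$. Our hypotheses on the entries and the band are more restrictive than those of \cite{M}: we do not treat discrete laws, such as random signs, or bands with $\min(r,s)=o(m)$.

We start from the classical link between Toeplitz inversion and rational interpolation (see \cite{HR}). The main steps are a variation formula that excludes near singularities of the interpolation problem, and a maximum principle that turns this problem into a linear equation. The second step uses weighted Fekete points \cite{ST}, chosen like a dominant term in Widom's determinant formula \cite[Chapter 2]{BG}. In the probabilistic part we extract a small Gaussian component from the entries, in the spirit of \cite{J} and of the splitting used in \cite{BCP}. We combine it with Lindeberg's method for smoothed maxima \cite{C1} and with Stein kernels \cite{C2,NPV}. The quadratic statistic that produces the fourth cumulant was identified, for the total number of zeros, in \cite{K}.

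Section \ref{sec:main} states the results and deduces them from one lemma and three propositions. Section \ref{sec:interp} treats the interpolation problem, Section \ref{sec:pot} bounds its solutions, and Section \ref{sec:fluct} studies the fluctuations of the winding. Section \ref{sec:small} contains the small ball estimates.

\section{Main Results}\label{sec:main}

Let $\mu$ be normalized Lebesgue measure on $\R/2\pi\Z$, which we identify with $\T$. For a polynomial $Q$, we write $\|Q\|=\max_\T|Q|$, and $\|Q\|_2$ for the Euclidean norm of its coefficients. All limits are taken as $m\to\infty$, with $r$ and $n$ depending on $m$. We fix $\delta\in(0,1/2)$ and make the following assumptions $\cA$.
\begin{itemize}
\item[($\cA1$)] The $\xi_j$ are iid and real, with a fixed law having mean $0$, variance $1$ and all moments finite.
\item[($\cA2$)] This law has a bounded density, which is bounded below by a positive constant on some interval.
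\item[($\cA3$)] $\min(r,s)\ge\delta m$.
\item[($\cA4$)] Either $n\ge m^{1+\delta}$, or $\E e^{\delta|\xi_0|}<\infty$ and $n\ge m(\log m)^{C_0}$. Here $C_0$ is a large absolute constant.
\end{itemize}
Gaussian, uniform and centered exponential entries are examples. Constants $c,C$ may depend on $\delta$ and on the law. The symbol $\Lambda$ denotes a power of $\log m$ with an absolute exponent, which may change from line to line.

Put $N=n+r$ and $\nu(x)=\sum_jje^{2jx}/\sum_je^{2jx}$, with sums over $0\le j\le m$. Let $x_*$ be the solution of $\nu(x_*)=r$, so that $x_*=0$ when $r=s$. Define
\[
\lambda=\frac{\nu'(x_*)}N,\qquad L=\frac m{1+\lambda},\qquad \sigma=\sqrt L\Bigl(1+\frac1\lambda\Bigr).
\]
The derivative of $\arg P$ along the circle $|z|=e^{x_*}$, and its filtered version, are
\[
\varphi(\theta)=\operatorname{Re}\frac{zP'(z)}{P(z)}\Big|_{z=e^{x_*+i\theta}},\qquad
V(\theta)=-\sum_{k\in\Z}\frac{e^{-|k|/m}}{|k|+\lambda}\,\widehat\varphi(k)e^{ik\theta}.
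\]
To describe the law of $V$, let $p_j=e^{2jx_*}/\sum_le^{2lx_*}$, $\rho(\theta)=\sum_jp_je^{i(j-r)\theta}$, and
\[
v=\int\frac{|\rho'|^2}{1-|\rho|^2}\dd\mu,\qquad b=\int|\rho'|^2\dd\mu=\sum_j(j-r)^2p_j^2,\qquad k_4=\E\xi_0^4-3 .
\]
With independent standard normal variables $\gamma_0,\gamma_1,\dots$, set
\[
Z(\theta)=\frac{\sqrt{2v+k_4b}}{\lambda}\,\gamma_0+2\sqrt v\sum_{k\ge1}\frac{\gamma_k\cos k\theta}{k+\lambda}.
\]

By $\cA3$ we have $x_*=O(1/m)$ and $p_j\asymp1/m$. Therefore
\[
\lambda\asymp m^2/n,\qquad L\asymp\min(m,n/m),\qquad\sigma\asymp\sqrt{n/m}+nm^{-3/2}.
\]
Also $|\rho'|\le C\min(m^2|\theta|,1/|\theta|)$ and $1-|\rho|^2\ge c\min(m^2\theta^2,1)$ on $[-\pi,\pi]$, so $v\le Cm$. The range $|\theta|\le c/m$ gives $v-b\ge cm$. Since $k_4\ge-2$, both $v$ and $2v+k_4b$ are of order $m$.

\begin{theorem}\label{thm:main}
Assume $\cA$.
\begin{enumerate}
\item With probability tending to one,
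\[
\Bigl|\log\kappa(T_n)-\max_\theta|nx_*+V(\theta)|\Bigr|\le C\sigma L^{-1/20}.
\]
\item Uniformly over $1$-Lipschitz functions $\psi:\R\to[-1,1]$,
\[
\E\,\psi\Bigl(\frac{\log\kappa(T_n)-n|x_*|}\sigma\Bigr)-\E\,\psi\Bigl(\frac{\max_\theta|nx_*+Z(\theta)|-n|x_*|}\sigma\Bigr)\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Symmetric bands]\label{cor:sym}
Assume $\cA$ and $r=s$.
\begin{enumerate}
\item If $n/m^2\to0$, then, in probability,
\[
\frac{\log\kappa(T_n)}{\sqrt{(n/m)\log(m^2/n)}}\longrightarrow\sqrt{12c_*}=1.9159\ldots
\]
\item If $m^2/(6n)\to\lambda_0\in(0,\infty)$, then, in distribution,
\[
\frac{\log\kappa(T_n)}{\sqrt m}\longrightarrow\max_\theta\Bigl|\frac{\sqrt{c_*+k_4/12}}{\lambda_0}\,\gamma_0+\sqrt{2c_*}\sum_{k\ge1}\frac{\gamma_k\cos k\theta}{k+\lambda_0}\Bigr| .
\]
\item If $n/m^2\to\infty$, then $m^{3/2}n^{-1}\log\kappa(T_n)\to6\sqrt{c_*+k_4/12}\,|\gamma_0|$ in distribution.
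\end{enumerate}
\end{corollary}

\begin{corollary}[General bands]\label{cor:gen}
Assume $\cA1$--$\cA3$.
\begin{enumerate}
\item If $\cA4$ holds and $|r-s|/m\to\beta\in(0,1)$, then $(m/n)\log\kappa(T_n)$ converges in probability to the positive solution $y$ of $\coth y-1/y=\beta$.
\item If $n\ge m^2$, then $\Pr(\log\kappa(T_n)\le\varepsilon nm^{-3/2})\le C\varepsilon+o(1)$ for each $\varepsilon>0$.
\item The probability that the sequence $(T_n)_{n\ge1}$ is stable tends to zero, whether or not $r=s$.
\end{enumerate}
\end{corollary}

We now state the ingredients of the proof, all under $\cA$. Write the zeros of $G$ as $z_j=e^{x_*+y_j+i\theta_j}$, $1\le j\le m$.

\begin{lemma}\label{lem:basic}
The following hold with probability $1-O(m^{-10})$.
\begin{enumerate}
\item[(a)] $\sum_j|\xi_j|\le m^C$, $m^{-C}\le|z_j|\le m^C$, and $|G|\ge m^{-C}$ on $\T$ and on $e^{x_*}\T$. The last bound also holds on any prescribed family of $m^{O(1)}$ centered circles and radial segments in an annulus $\log|z|=O(1/m)$, provided the segments stay at distance $1/m$ or more from $\R$.
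\item[(b)] $|G'(z_j)|\ge m^{-C}\max(1,|z_j|)^m$. The zeros are at distance at least $m^{-C}$ from each other, from $\T$ and from $e^{x_*}\T$.
\item[(c)] For all $\zeta\in e^{x_*}\T$ and $\varrho\ge1/m$,
\[
\sum_j\min\Bigl(1,\frac{\varrho}{\min(1,|z_j-\zeta|)}\Bigr)\le Cm\varrho\log m .
\]
\end{enumerate}
\end{lemma}

An \emph{interpolating pair} consists of nonzero polynomials $A,B$ with $\deg A\le r$ and $\deg B\le s$ such that $A+z^NB$ vanishes at every $z_j$. We identify $\C^n$ with the polynomials of degree less than $n$. The matrix $T_n$ is almost surely invertible, since its determinant is monic in $\xi_r$. For $w\in\T$ put
\[
f_w=T_n^{-1}\Bigl(\frac{z^n-w^n}{z-w}\Bigr).
\]

\begin{proposition}\label{prop:interp}
With probability tending to one there is a set $\Omega\subset\T$, with $\mu(\Omega)\ge1-n^{-2}$, having the following property. For each $w\in\Omega$ there is an interpolating pair with $|A(w)|=|B(w)|=1$ such that, for $\Xi=\|A\|+\|B\|$,
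\begin{enumerate}
\item[(a)] $n^{-C}\Xi\le\|f_w\|_2\le n^C\Xi$;
\item[(b)] $\|AB\|\le n^C\Xi$;
\item[(c)] $|AB|\ge n^{-C}\|AB\|$ on $\T$, outside a set of measure at most $n^{-2}$.
\end{enumerate}
\end{proposition}

Introduce the scales
\[
\Delta=\sigma L^{-1/20},\qquad H=\sigma L^{1/20}/N,\qquad\ell=L^{17/20},\qquad\omega=2\pi\ell/m .
\]
Since $\lambda\sigma=m/\sqrt L$, they satisfy
\begin{equation}\label{eq:scales}
\Delta\ge L^{9/20},\qquad mH\asymp L^{-9/20},\qquad\frac\ell m\lambda\Delta=L^{3/10},\qquad\frac\ell m\lambda NH=L^{2/5}.
\end{equation}
Considering $n\le m^4$ and $n>m^4$ separately, we see from $\cA4$ that $\Lambda+\log n=o(\Delta)$. For an arc $J$, define the signed count
\[
\cN(J,y)=\#\{j:\theta_j\in J,\ y_j<y\}-\#\{j:\theta_j\in J,\ y_j<0\}.
\]
We call $G$ \emph{regular} if the conclusions of Lemma \ref{lem:basic} hold and
\begin{itemize}
\item[(R1)] $|V|\le NH/4$;
\item[(R2)] $|V(\theta)-V(\theta')|\le\Delta$ whenever $|\theta-\theta'|\le\omega$;
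\item[(R3)] $|\cN(J,y)-\mu(J)\lambda Ny|\le\mu(J)\lambda\Delta$ for all arcs $J$ of length $\omega$ and all $|y|\le H$.
\end{itemize}

\begin{proposition}\label{prop:pot}
Let $G$ be regular, let $m$ be large, and put $\Phi=Nx_*+V$. Every interpolating pair satisfies
\[
|A(e^{i\theta})|^2\le\|AB\|e^{\Phi(\theta)+C\Delta},\qquad|B(e^{i\theta})|^2\le\|AB\|e^{-\Phi(\theta)+C\Delta}\qquad\text{for all }\theta .
\]
\end{proposition}

Let $\vartheta_k=2\pi k/m$ and $J_k=[\vartheta_k,\vartheta_{k+1})$ for $k\in\Z_m$. We call the arcs $J_k$ \emph{cells}.

\begin{proposition}\label{prop:prob}
\begin{enumerate}
\item[(a)] With probability tending to one, $G$ is regular and $V$ oscillates by at most $\Lambda$ on each cell.
\item[(b)] Let $\Psi:\R^m\to[-1,1]$ be smooth, and suppose that the absolute values of its partial derivatives of orders $1,2,3$ sum to at most $\Lambda$ at every point. Then, uniformly in $\Psi$,
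\[
\E\,\Psi\bigl((V(\vartheta_k)/\sigma)_k\bigr)-\E\,\Psi\bigl((Z(\vartheta_k)/\sigma)_k\bigr)\longrightarrow0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the events of Propositions \ref{prop:interp} and \ref{prop:prob}(a), and let $M=\max|\Phi|$. We have $\log\|T_n\|=O(\log m)$ and $Nx_*=nx_*+O(1)$. So part (1) amounts to $\log\|T_n^{-1}\|=M+O(\Delta)$.

For $w\in\Omega$, Propositions \ref{prop:pot} and \ref{prop:interp}(b) give
\[
\Xi^2\le4\|AB\|e^{M+C\Delta}\le n^C\,\Xi\,e^{M+C\Delta}.
\]
Hence $\|f_w\|_2\le e^{M+C\Delta}$. The vector $f_w$ is a polynomial in $w$ of degree less than $n$. By Bernstein's inequality its norm is at least half of its maximum on an arc of length $1/n$, and this arc meets $\Omega$. Since $\int\|f_w\|_2^2\dd\mu(w)$ is the squared Hilbert--Schmidt norm of $T_n^{-1}$, the upper bound follows.

For the lower bound choose $w\in\Omega$, and then $\zeta$ outside the exceptional set of Proposition \ref{prop:interp}(c), both within angle $\omega$ of a maximum point of $|\Phi|$. By (R2) and Proposition \ref{prop:pot}, at both points
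\[
\min(|A|,|B|)\le\|AB\|^{1/2}e^{-M/2+C\Delta}.
\]
At $w$ this gives $\|AB\|^{1/2}\ge e^{M/2-C\Delta}$. At $\zeta$ it gives $\Xi\ge n^{-C}\|AB\|^{1/2}e^{M/2-C\Delta}$. Thus $\|T_n^{-1}\|\ge n^{-1/2}\|f_w\|_2\ge e^{M-C\Delta}$.

For part (2), mollification allows us to assume that $\psi$ is smooth with three bounded derivatives. Since $\Var(Z(\theta)-Z(\theta'))\le Cm|\theta-\theta'|$, the inequalities of Dudley and Borell show that $Z$ also oscillates by at most $\Lambda$ on each cell, with probability tending to one. We may therefore take both maxima over the points $\vartheta_k$. Replace the maximum of the $2m$ numbers $a=\pm(nx_*/\sigma+u_k)-n|x_*|/\sigma$ by $(\log m)^{-2}\log\sum_a e^{a(\log m)^2}$. The error is $O(1/\log m)$, and the composition with $\psi$ is a function $\Psi(u)$ to which Proposition \ref{prop:prob}(b) applies.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:sym} and \ref{cor:gen}]
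The covariance of $Z$ is
\begin{equation}\label{eq:covZ}
\Cov(Z(\theta),Z(\theta'))=\mathcal C(\theta-\theta')+\mathcal C(\theta+\theta')+\frac{k_4b}{\lambda^2},\qquad\mathcal C(\theta)=v\sum_{k\in\Z}\frac{e^{ik\theta}}{(|k|+\lambda)^2}.
\end{equation}
Suppose first that $\lambda\to\infty$. Then $\mathcal C(0)\sim2v/\lambda\asymp\sigma^2$, $|\mathcal C(\theta)|\le Cv/(\lambda^2|\theta|)$ and $b/\lambda^2=o(\sigma^2)$. Divide the circle into $\lceil\lambda\rceil$ equal arcs. On each of them $\E\sup|Z|=O(\sigma)$, by Dudley's inequality. The variance of $Z$ is $(2+o(1))v/\lambda$ on all but $O(\log\lambda)$ arcs, and is $O(\sigma^2)$ on those. Borell's inequality and a union bound give the upper estimate in
\begin{equation}\label{eq:maxZ}
\max|Z|=(2+o(1))\sqrt{v\lambda^{-1}\log\lambda}\qquad\text{in probability}.
\end{equation}
For the lower estimate, apply Slepian's inequality to points of $[\pi/4,3\pi/4]$ spaced $\lambda^{-1}\log\lambda$ apart, whose correlations are $o(1)$.

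If $r=s$, then $\lambda\sim m^2/(6n)$ and $b/m\to1/12$, and $v/m\to c_*/2$ by dominated convergence. So \eqref{eq:maxZ} gives Corollary \ref{cor:sym}(1). Parts (2) and (3) are read off from the definition of $Z$, because $\E\max|\sum_{k\ge1}\gamma_k\cos k\theta/(k+\lambda)|\le C$ for all $\lambda$.

In Corollary \ref{cor:gen}(1), the limit $\nu(y/m)/m\to(1+\coth y-1/y)/2$ identifies $\lim m|x_*|$. The bounds above give $\max|Z|=o(n/m)$ in probability. For (2), $\max|nx_*+Z|$ is at least the modulus of the mean of $nx_*+Z$ over the circle. This mean is normal, with standard deviation of order $\sigma\asymp nm^{-3/2}$. Finally, suppose that stability had probability at least $c$ along a sequence of bands. Then we could choose $n\ge m^4$ so large that $\Pr(\log\kappa(T_n)\le\sqrt n)\ge c/2$, contradicting (2).
\end{proof}

\section{Rational interpolation at the zeros of the symbol}\label{sec:interp}

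Here we prove Proposition \ref{prop:interp}. The idea is that a polynomial of moderate degree rarely has a large logarithmic derivative at a random point. We will see that the derivatives of an interpolating pair with respect to the $\xi_j$ determine its Wronskian. The next lemma shows that the Wronskian controls $AB$.

\begin{lemma}\label{lem:bern}
If $\deg(AB)\le m$, then $\|A'B-AB'\|\le em(1+\log m)\|AB\|$.
\end{lemma}

\begin{proof}
Let $Q=AB$ with $\|Q\|=1$, and let $z\in\T$ with $Q(z)\ne0$. Let $d_1\le d_2\le\cdots$ be the distances from $z$ to the zeros of $Q$. On the disk of radius $k/m$ about $z$ we have $|Q|\le e^k$, so Jensen's formula gives $|Q(z)|(k/(md_k))^k\le e^k$. Hence $|Q(z)|\le|Q(z)|^{1/k}\le emd_k/k$. Now use $|(A'B-AB')(z)|\le\sum_k|Q(z)|/d_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:interp}]
We work on the event of Lemma \ref{lem:basic}. Write $f=f_w$. By the definition of $T_n$,
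\[
Gf=A_0+z^r\frac{z^n-w^n}{z-w}+z^NB_0,\qquad\deg A_0<r,\quad\deg B_0<s .
\]
Put $\widehat G=(z-w)G$, $A=(z-w)A_0-w^nz^r$ and $B=1+(z-w)B_0$. Then
\begin{equation}\label{eq:pair}
A+z^NB=\widehat Gf,\qquad B(w)=1,\qquad A(w)=-w^N .
\end{equation}
We have $\|\widehat Gf\|_2^2=\|A\|_2^2+\|B\|_2^2$ and $n^{-1}\|f\|_2\le\|(z-w)f\|_2\le2\|f\|_2$. With Lemma \ref{lem:basic}(a), this proves (a).

Let
\[
W=z(A'B-AB')-NAB .
\]
Then $\deg W\le m$, and $\|W\|\ge\|AB\|$ by Lemma \ref{lem:bern} and $\cA4$. Set $z_0=w$. Differentiating \eqref{eq:pair} in $z$, and using $A=-z^NB$ at the nodes, gives $W(z_j)=z_jB(z_j)\widehat G'(z_j)f(z_j)$ for $0\le j\le m$. By Lagrange interpolation,
\begin{equation}\label{eq:W}
W(z)=\sum_{j=0}^mc_j\frac{\widehat G(z)}{z-z_j},\quad c_j=z_jB(z_j)f(z_j),\qquad\text{so}\qquad\|AB\|\le m^C\max_j|c_j| .
\end{equation}

The coefficients of $A$, $B$ and $f$ are polynomials of degree $O(n)$ in $(\xi,w)$, divided by $\det T_n$. For $j\ge1$, write $G(z)/(z-z_j)=\sum_kh_{jk}z^k$ and put $\partial^{(j)}=\sum_kh_{jk}\,\partial/\partial\xi_k$. Put $\partial^{(0)}=-\partial/\partial w$. In all cases $\partial^{(j)}\widehat G=\widehat G/(z-z_j)$. The polynomial $D_j=B\,\partial^{(j)}A-A\,\partial^{(j)}B$ has degree at most $m$. By \eqref{eq:pair} it equals $Bf\,\partial^{(j)}\widehat G$ at each of the $m+1$ nodes. Therefore
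\begin{equation}\label{eq:var}
D_j(z)=\frac{c_j}{z_j}\,\frac{\widehat G(z)}{z-z_j},\qquad0\le j\le m .
\end{equation}
Since $A(w)$ and $B(w)$ do not depend on $\xi$, we also obtain
\begin{equation}\label{eq:var2}
\partial^{(j)}[W(w)]=wD_j'(w)=\frac{c_j\,wG(w)}{z_j(w-z_j)}\quad(j\ge1),\qquad W(w)=c_0G(w).
\end{equation}

Now let $w,\zeta$ be uniform on $\T$, independent of each other and of $\xi$. Consider
\[
\det T_n,\qquad A(\zeta)\det T_n,\qquad B(\zeta)\det T_n,\qquad W(w)(\det T_n)^2
\]
as polynomials $Q$ in $(\xi,w,\zeta)$. Fix all variables but one. Unless $Q$ then vanishes identically, the remaining variable lies within $n^{-10}$ of a zero of $Q$ with probability $O(n^{-9})$, by $\cA2$. So, outside an event of probability $O(n^{-8})$, all first partial derivatives of these four polynomials satisfy $|\partial Q|\le n^C|Q|$, and $|\zeta-w|\ge n^{-10}$. In that case
\[
|D_j(\zeta)|\le n^C|A(\zeta)B(\zeta)|\quad(j\ge0),\qquad|\partial^{(j)}[W(w)]|\le n^C|W(w)|\quad(j\ge1).
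\]
By \eqref{eq:W}--\eqref{eq:var2} it follows that
\[
\|AB\|\le n^C|A(\zeta)B(\zeta)|\qquad\text{and}\qquad\|AB\|\le n^C|W(w)| .
\]
Moreover $|W(w)|\le|A'(w)|+|B'(w)|+N\le2N\Xi$. By Markov's inequality, with probability $1-O(n^{-4})$ in $\xi$ the exceptional pairs $(w,\zeta)$ have measure at most $n^{-4}$. A second application of Markov's inequality produces $\Omega$, and proves (b) and (c).
\end{proof}

\section{Bounding the interpolating polynomials}\label{sec:pot}

This section is deterministic. Let $\cP_y(\theta)=\sum_ke^{-y|k|}e^{ik\theta}$ be the Poisson kernel, and let $|\partial|$ be the Fourier multiplier $|k|$. If a smooth function $u$ is maximal at $\theta_0$, then $|\partial|u(\theta_0)=\lim_{y\downarrow0}y^{-1}(u-\cP_y*u)(\theta_0)\ge0$.

\begin{proof}[Proof of Proposition \ref{prop:pot}]
Normalize so that $\|AB\|=1$. Since $A(z_j)=-z_j^NB(z_j)$,
\begin{equation}\label{eq:nodes}
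|A(z_j)|^2\le|z_j|^N\max(1,|z_j|)^m,\qquad|B(z_j)|^2\le|z_j|^{-N}\max(1,|z_j|)^m .
\end{equation}
We will interpolate $A$ from $r+1$ of the zeros, and $B$ from $s+1$ of them.

\smallskip
\emph{Step 1: choice of the nodes.} Fix $r'\in\{r-1,r+1\}$. Consider the sign vectors $(\epsilon_j)$ with exactly $r'$ plus signs, such that $\epsilon_j=1$ if $y_j<-H$ and $\epsilon_j=-1$ if $y_j>H$. Such vectors exist. Indeed, $\#\{y_j<0\}-r=\widehat\varphi(0)=-\lambda\widehat V(0)$ has modulus at most $\lambda NH/4$ by (R1). By (R3), each half of the ring $|y|\le H$ contains at least $\lambda NH/2$ zeros, and $\lambda NH\to\infty$.

Choose such a vector that maximizes
\[
\sum_{j<k}\epsilon_j\epsilon_k\log|z_j-z_k|-N\sum_j\epsilon_j\log|z_j| .
\]
Put
\[
U(z)=\sum_k\epsilon_k\log|z-z_k|,\qquad U_j=\sum_{k\ne j}\epsilon_k\log|z_j-z_k|,\qquad E_j=N\log|z_j|-U_j .
\]
Exchanging $\epsilon_j=1$ with $\epsilon_k=-1$ changes the functional by $2(E_j-E_k)-4\log|z_j-z_k|$. If both zeros are in the ring, this forces $E_j\le E_k+3$. So there is a number $E_*$ such that, within the ring, $E_j\le E_*+3$ when $\epsilon_j=1$ and $E_j\ge E_*$ when $\epsilon_j=-1$.

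Define the smoothed potentials
\[
h_0(\theta)=\sum_j\epsilon_j\Bigl(\log\max(e^{x_*},|z_j|)+\log\bigl|1-e^{-|y_j|-1/m+i(\theta-\theta_j)}\bigr|\Bigr),\qquad h=h_0+E_*-Nx_* .
\]
Let $z=e^{x_*+y+i\theta}$ be a point of $\T$ or a zero of $G$, and put $\zeta=e^{x_*+i\theta}$ and $\varrho=|y|+1/m$. Without the term $1/m$, the $j$th bracket in $h_0$ would equal $\log|\zeta-z_j|$. By Lemma \ref{lem:basic}(a,b), both this bracket and $\log|z-z_j|$ (for $z\ne z_j$) differ from $\log|\zeta-z_j|$ by at most $C\log m$ times the $j$th summand in Lemma \ref{lem:basic}(c). Consequently
\begin{align}
U(e^{i\theta})+E_*&=Nx_*+h(\theta)+O(\Lambda),\label{eq:U}\\
E_j-E_*&=Ny_j-h(\theta_j)+O\bigl(\Lambda(1+m|y_j|)\bigr).\label{eq:E}
\end{align}
In particular, for zeros in the ring,
\begin{equation}\label{eq:rule}
\epsilon_j=1\ \text{ if }Ny_j\le h(\theta_j)-\Delta,\qquad\epsilon_j=-1\ \text{ if }Ny_j\ge h(\theta_j)+\Delta .
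\end{equation}

\smallskip
\emph{Step 2: an equation for $u=h-V$.} Partial fractions give
\begin{equation}\label{eq:phi}
\varphi(\theta)=\frac m2-r-\frac12\sum_j\operatorname{sgn}(y_j)\,\cP_{|y_j|}(\theta-\theta_j).
\end{equation}
From the Fourier series of $h$ and $V$,
\[
|\partial|h=-\frac12\sum_j\epsilon_j\bigl(\cP_{|y_j|+1/m}(\cdot-\theta_j)-1\bigr),\qquad(|\partial|+\lambda)V=-\cP_{1/m}*\varphi .
\]
Let $\tau_j=\mathbf 1_{\{\epsilon_j=1\}}-\mathbf 1_{\{y_j<0\}}$, which vanishes outside the ring. Combining these identities,
\begin{equation}\label{eq:u}
|\partial|u=\lambda V-q+r'-r,\qquad q=\sum_j\tau_j\,\cP_{|y_j|+1/m}(\cdot-\theta_j).
\end{equation}
Thus, up to a constant, $u$ is the convolution of $\lambda V-q$ with $-2\log|1-e^{i\theta}|$. We claim that
\begin{equation}\label{eq:osc}
|u(\theta)-u(\theta')|\le CL^{2/5}\log m\le\Delta\qquad\text{for }|\theta-\theta'|\le\omega .
\end{equation}
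The term $\lambda V$ contributes $O(\lambda NH\omega\log m)$, by (R1), which is acceptable by \eqref{eq:scales}. Each term of $q$ contributes a function that is $O(\log m)$ and has derivative $O(1/|\theta-\theta_j|)$. By (R3), each arc of length $\omega$ carries $O(L^{2/5})$ such terms. Summing over consecutive arcs proves \eqref{eq:osc}.

\smallskip
\emph{Step 3: the maximum principle.} Let $\bar u(\theta)$ be the average of $u$ over the arc of length $\omega$ centered at $\theta$. Suppose that $\max\bar u=\bar u(\theta_0)>10\Delta$, and let $J$ be the arc centered at $\theta_0$. By \eqref{eq:osc} and (R2), $h\ge V(\theta_0)+8\Delta$ on $J$. By \eqref{eq:rule}, (R1) and (R3),
\[
\sum_{\theta_j\in J}\tau_j\ge\cN\Bigl(J,\frac{V(\theta_0)+7\Delta}N\Bigr)\ge\mu(J)\lambda\bigl(V(\theta_0)+6\Delta\bigr).
\]
On the other hand $|\partial|\bar u(\theta_0)\ge0$, so \eqref{eq:u} gives
\[
\int_Jq\dd\mu\le\mu(J)\lambda\bigl(V(\theta_0)+\Delta\bigr)+1 .
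\]
For a zero in the ring, the mass of $\cP_{|y_j|+1/m}(\cdot-\theta_j)$ on $J$ differs from $\mathbf 1_J(\theta_j)$ by at most $C/(1+m\operatorname{dist}(\theta_j,\partial J))$. By Lemma \ref{lem:basic}(c), the left sides of the last two displays differ by at most $\Lambda$. Hence $5L^{3/10}\le\Lambda$, which is false. The same argument at a minimum gives $\bar u\ge-10\Delta$. We conclude that
\[
|h-V|\le11\Delta,\qquad|h|\le NH/2 .
\]

\smallskip
\emph{Step 4: interpolation.} Since $|h|\le NH/2$ and $N\ge m\Lambda$, formula \eqref{eq:E} extends the inequalities of Step 1 beyond the ring. For all zeros, $E_j\le E_*+\Lambda$ if $\epsilon_j=1$, and $E_j\ge E_*-\Lambda$ if $\epsilon_j=-1$.

Let $Q_\pm(z)=\prod_{\epsilon_j=\pm1}(z-z_j)$. If $\epsilon_j=\pm1$, then
\[
2\log\Bigl|\frac{Q_\pm(z)}{Q_\pm'(z_j)}\Bigr|=\pm\bigl(U(z)-U_j\bigr)+\log\Bigl|\frac{G(z)}{G'(z_j)}\Bigr| .
\]
Take $r'=r+1$, so that $A(z)=\sum_{\epsilon_j=1}A(z_j)Q_+(z)/((z-z_j)Q_+'(z_j))$. By \eqref{eq:nodes}, Lemma \ref{lem:basic}(a,b) and \eqref{eq:U},
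\[
2\log|A(e^{i\theta})|\le U(e^{i\theta})+\max_{\epsilon_j=1}E_j+\Lambda\le Nx_*+h(\theta)+\Lambda\le\Phi(\theta)+12\Delta .
\]
For $r'=r-1$ there are $s+1$ minus signs. In the same way,
\[
2\log|B(e^{i\theta})|\le-U(e^{i\theta})-\min_{\epsilon_j=-1}E_j+\Lambda\le-\Phi(\theta)+12\Delta .\qedhere
\]
\end{proof}

\section{Fluctuations of the winding}\label{sec:fluct}

We turn to Proposition \ref{prop:prob}. Let $t=L^{-c_0}$. The symbol $\Theta$ denotes a power of $1/t$ whose exponent is absolute, does not depend on $c_0$, and may change from line to line. We choose the absolute constant $c_0$ small, and then $C_0$ large, so that for large $m$ all the finitely many instances satisfy
\[
\Lambda\le t^{-1/100},\qquad\Theta\le L^{1/100}.
\]
An event has \emph{overwhelming probability} if it fails with probability $O(m^{-K})$ for every $K$. We omit additive errors of that size. Throughout, $g$ is a standard real Gaussian vector.

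\subsection{Local variables}
Let $Q_\theta$ be the orthogonal projection of $\C^{m+1}$ onto the vectors $(e^{ij\theta}F(j))_j$, where $F$ is a polynomial of degree at most $d\le m^{1/3}$. Markov's inequality for polynomials gives $\max_{[0,m]}|F'|\le2d^2m^{-1}\max_{[0,m]}|F|$, and hence $\max_{[0,m]}|F|^2\le Cd^2m^{-1}\sum_j|F(j)|^2$. Together with summation by parts, this yields
\begin{equation}\label{eq:Q}
|Q_\theta\mathbf e_j|^2\le\frac{Cd^2}m,\qquad\|Q_\theta Q_{\theta'}\|\le\frac{Cd^4}{m\operatorname{dist}(\theta-\theta',2\pi\Z)},
\end{equation}
where $\mathbf e_j$ are the coordinate vectors. Take $d=\lceil\log m\rceil$. Let $a_k=m\operatorname{dist}(\vartheta_k,\pi\Z)$, and call $J_k$ a \emph{bulk cell} if $a_k\ge(\log m)^5$. For such a cell, let $\mathcal E_k$ be the space of real vectors in the sum of the ranges of $Q_{\vartheta_k}$ and $Q_{-\vartheta_k}$, and let $\Pi_k$ be the orthogonal projection onto it. Since $\|Q_{\vartheta_k}Q_{-\vartheta_k}\|\le1/2$, we have $\Pi_k\le2(Q_{\vartheta_k}+Q_{-\vartheta_k})$. Writing $\langle l\rangle=1+\operatorname{dist}(l,m\Z)$, we obtain
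\begin{equation}\label{eq:Pi}
|\Pi_k\mathbf e_j|^2\le\frac\Lambda m,\qquad\|\Pi_k\Pi_l\|\le\frac\Lambda{\langle k-l\rangle}+\frac\Lambda{\langle k+l\rangle},\qquad\Bigl\|\sum_k\Pi_k\Bigr\|\le\Lambda .
\end{equation}
The last bound is Schur's test for the block matrix $(\Pi_k\Pi_l)$. Sums of objects defined only for bulk cells run over those cells.

Let $X_k=\int_{J_k}\varphi\dd\mu$. By \eqref{eq:phi}, $|X_k|\le m$ always, and $\int_{J_k}|\varphi|\dd\mu\le C\log m$ on the event of Lemma \ref{lem:basic}. On that event also $|\cN(J_k,y)|\le C\log m$ for $|y|\le H$.

Let $G_k(\zeta)$ be the Taylor polynomial of degree $d$ of $G(e^{i\vartheta_k+\zeta/m})$. It depends only on $\Pi_k\xi$. On a fixed disk $|\zeta|\le C$, large enough to cover the cell and the ring, the Taylor error is $O(m^{-K}\sum|\xi_j|)$ for every $K$. Define $\widetilde X_k$ and $\widetilde\cN_k(y)$ like $X_k$ and $\cN(J_k,y)$, but using $G_k$. Set each of them to zero if it is undefined, if its modulus exceeds $(\log m)^2$, or if $\max_{|\zeta|\le C}|G_k'|>\sqrt m(\log m)^2$. With overwhelming probability the last case does not occur, by truncation, Bernstein's tail bound and a net.

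These variables are even functions of $\Pi_k\xi$, bounded by $\Lambda$. By Lemma \ref{lem:basic}(a) and Rouch\'e's theorem, with probability $1-O(m^{-10})$,
\begin{equation}\label{eq:loc}
\widetilde X_k=X_k+O(m^{-10}),\qquad\widetilde\cN_k(y)=\cN(J_k,y)
\end{equation}
for all bulk cells and all $y$ in a fixed grid of $[-H,H]$ of mesh about $m^{-3}$, which contains $0$ and $\pm H$.

\subsection{Gaussian coefficients}
Call a vector $(c_k)_{k\in\Z_m}$ \emph{slowly varying} if $\|c\|_2\le C$ and $\|c\|_\infty+\sum_k|c_{k+1}-c_k|\le\Lambda/\sqrt L$.

\begin{lemma}\label{lem:gauss}
Let $\xi=g$. For bulk cells and $y$ in the grid,
\begin{gather*}
\E\widetilde X_k=O(a_k^{-2}),\qquad\E\widetilde\cN_k(y)=\frac{\lambda Ny}m+O(m^2y^2+a_k^{-2}),\\
\tfrac12\E\bigl[(g_j^2-1)\widetilde X_k\bigr]=\frac{(j-r)p_j}m+O\Bigl(\frac1{ma_k}\Bigr).
\end{gather*}
For slowly varying $c,c'$,
\[
\Cov\Bigl(\sum_kc_k\widetilde X_k,\sum_kc_k'\widetilde X_k\Bigr)=\frac vm\sum_{k\in\Z_m}c_k(c_k'+c_{-k}')+O(\Lambda t).
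\]
\end{lemma}

\begin{proof}
By \eqref{eq:loc} we may drop the tildes when convenient. Give the $j$th coefficient variance $s_j$. For $z=e^{x+i\theta}$ put $\Sigma=\sum s_j|z|^{2j}$ and $\varrho=\Sigma^{-1}\sum s_jz^{2j}$. For independent standard normals, polar coordinates give $\E\log|a\gamma_0+ia'\gamma_1|=\log(a+a')+\text{const}$ when $a,a'>0$. Hence
\[
\E\log|G(z)|=\tfrac12\log\Sigma+\tfrac12\log\bigl(1+\sqrt{1-|\varrho|^2}\bigr)+\text{const}.
\]
The three expectations are obtained from this function at $s_j\equiv1$. Indeed, $\varphi=\partial_x\log|G|-r$; the zero counting measure is $(2\pi)^{-1}(\partial_x^2+\partial_\theta^2)\log|G|$; and multiplying by $(g_j^2-1)/2$ corresponds to $\partial_{s_j}$. The term $\frac12\log\Sigma$ gives the main terms, with $\nu''=O(m^3)$. Near $J_k$, summation by parts shows that the derivatives of $\varrho$ of order $q\le2$ in $(x,\theta)$ are $O(m^q/a_k)$. Also $\partial_{s_j}\varrho=O(1/m)$ and $\partial_x\partial_{s_j}\varrho=O(1)$. As the second term is a smooth function of $|\varrho|^2$, it gives the stated errors.

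For the covariance, note that an even function has no Hermite component of degree one. Thus $|\Cov(\widetilde X_k,\widetilde X_l)|\le\Lambda\|\Pi_k\Pi_l\|^2$ (cf.\ \cite[Lemma 1]{A}). By \eqref{eq:Pi}, the pairs with $\langle k-l\rangle>1/t$ and $\langle k+l+1\rangle>1/t$ contribute $O(\Lambda t)$.

We compare the other pairs with standard complex Gaussian coefficients. In that model $(X_k)$ is stationary. Its covariances $v_l=\Cov(X_0,X_l)$ satisfy $|v_l|\le\Lambda\langle l\rangle^{-2}$, by the same argument. Moreover, $m\sum_lv_l$ is the variance of the number of zeros in $|z|<e^{x_*}$. By the variance formula for complex Gaussian power series \cite[Appendix A]{KN}, this variance equals $\int|\rho'|^2/(1-|\rho|^2)\dd\mu=v$.

Let $\langle k-l\rangle\le1/t$. In both models, $X_k$ and $X_l$ can be recovered as in \eqref{eq:loc} from a single Taylor polynomial at $\vartheta_k$ of degree $\lceil t^{-2}\rceil$. Orthonormalize the complex linear forms that define it. Their Hermitian covariance is the identity in both models. Their pseudo-covariance is zero in the complex model, and has norm at most $\Theta/a_k$ in the real one, by \eqref{eq:Q}. The two Gaussian laws are therefore at total variation distance at most $\Theta/a_k$. So in the real model $\Cov(\widetilde X_k,\widetilde X_l)=v_{l-k}+O(\Theta/a_k)$.

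The pairs with $\langle k+l+1\rangle\le1/t$ reduce to these, because $X_l=X_{-l-1}$ for real coefficients. At most $\Theta$ pairs are of both kinds, or are of one kind and involve a cell outside the bulk. Replacing $c_l'$ by $c'_k$ or $c'_{-k}$, and summing all these errors, costs $\Theta/L$. Finally $\sum_{\langle l\rangle\le1/t}v_l=v/m+O(\Lambda t)$.
\end{proof}

\subsection{A Gaussian component}
By $\cA2$, the density is at least $c$ on some interval. Take a uniform variable on the middle half of that interval and add an independent $N(0,t/p)$ variable, where $p>0$ is a small constant. The sum leaves the interval with probability $O(e^{-c/t})$. Its law conditioned on the interval, multiplied by $p$, is dominated by the law of $\xi_0$. Also, by $\cA4$, $|\xi_0|\le1/t$ with overwhelming probability. We can therefore couple the variables so that, with overwhelming probability,
\begin{equation}\label{eq:split}
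\xi_j=\eta_j+\sqrt{t/p}\,\chi_jg_j\qquad(0\le j\le m).
\end{equation}
Here the pairs $(\eta_j,\chi_j)$ are iid and independent of $g$, $|\eta_j|\le1/t$, and $\chi_j$ is Bernoulli with mean $p$. Up to negligible errors, $\E\eta_j=0$ and $\E\eta_j^2=1-t$. Furthermore $\E\eta_j^4=\E\xi_0^4+O(t)$. Let $u^\circ$ be a vector of $m+1$ independent $N(0,1-t)$ variables.

\begin{lemma}\label{lem:smooth}
Let $F_k:\mathcal E_k\to\R$ have derivatives of orders $1,2,3$ bounded by $1$ as multilinear forms. Let $u$ have independent coordinates, each distributed as $\eta_0$ or as $u_0^\circ$. For every deterministic vector $c$, with overwhelming probability,
\[
\Bigl|\sum_kc_k\bigl(F_k(\Pi_ku)-\E F_k(\Pi_ku^\circ)\bigr)\Bigr|\le\Theta\|c\|_2 .
\]
\end{lemma}

\begin{proof}
Let $S(u)=\sum c_kF_k(\Pi_ku)$. Replacing one coordinate at a time and using \eqref{eq:Pi} gives $|\E S(u)-\E S(u^\circ)|\le\Lambda\|c\|_1/\sqrt m\le\Lambda\|c\|_2$. By \eqref{eq:Pi} again, $|\nabla S|\le\Lambda\|c\|_2$ and $|\partial_j^2S|\le\Lambda\|c\|_2/\sqrt m$ everywhere. We may truncate the coordinates to $[-1/t,1/t]$. Let $\delta_j(u)$ be the largest change in $S(u)$ caused by changing $u_j$. Taylor's formula gives $\sum_j\delta_j(u)^2\le\Theta\|c\|_2^2$ for all $u$. Now apply \cite[Theorem 6.7]{BLM} to $\pm S$: a pointwise bound $\sum_j\delta_j^2\le s^2$ implies $\Pr(|S-\E S|>as)\le2e^{-a^2/2}$.
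\end{proof}

\begin{lemma}\label{lem:rough}
Let $Y_k:\mathcal E_k\to[-\Lambda,\Lambda]$ be measurable. For $u\in\R^{m+1}$, let $F_k(u)$ and $R_k(u)$ be the mean and the variance of $Y_k(\Pi_k(u+\sqrt t\,g))$. Then $\|\nabla^qF_k\|\le\Theta\sqrt{R_k}$ for $1\le q\le6$. For every deterministic $c$, with overwhelming probability,
\[
\Bigl|\sum_kc_k\bigl(Y_k(\Pi_k\xi)-F_k(\eta)\bigr)\Bigr|\le\Lambda\Bigl(\sum_kc_k^2R_k(\eta)\Bigr)^{1/2}+\Lambda\|c\|_\infty .
\]
\end{lemma}

\begin{proof}
For the first claim, differentiate the Gaussian density and use Cauchy--Schwarz. For the second, assume \eqref{eq:split} and regard $\chi$ as a diagonal matrix. Hoeffding's inequality and \eqref{eq:Pi} give, with overwhelming probability,
\[
\|p^{-1}\Pi_k\chi\Pi_k-\Pi_k\|\le\Lambda/\sqrt m\qquad\text{for all }k .
\]
Condition on such a $\chi$ and on $\eta$. The density of $\Pi_k\xi$ with respect to the law of $\Pi_k(\eta+\sqrt t\,g)$ is then within $\Lambda/\sqrt m$ of $1$ in $L^2$. So the conditional mean of $Y_k(\Pi_k\xi)-F_k(\eta)$ is $O(\Lambda\sqrt{R_k/m})$, and its conditional second moment is at most $2R_k+\Lambda/m$. By Cauchy--Schwarz, the means contribute at most $\Lambda(\sum c_k^2R_k)^{1/2}$.

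The variable $Y_k(\Pi_k\xi)$ depends only on $\Pi_k'g$, where $\Pi_k'$ is the projection onto $\chi\mathcal E_k$. Since $\Pi_k'\le(2/p)\chi\Pi_k\chi$, we have $\|\sum\Pi_k'\|\le q$ for some $q\le\Lambda$. Under this condition, the Gaussian H\"older inequality \cite[Theorem 1(i)]{CDP} states that
\[
\E\prod_kf_k(\Pi_k'g)\le\prod_k\bigl(\E f_k(\Pi_k'g)^q\bigr)^{1/q}\qquad\text{for all }f_k\ge0 .
\]
Apply it to exponentials. The conditionally centered sum $S$ satisfies $\log\E e^{aS}\le\Lambda a^2\sum c_k^2(R_k+1/m)$ for $|a|\le1/(\Lambda\|c\|_\infty)$. Chernoff's bound finishes the proof.
\end{proof}

\subsection{Regularity}
\begin{proof}[Proof of Proposition \ref{prop:prob}(a)]
We have $V=-K*\varphi$, where $K=\int_0^\infty e^{-\lambda y}\cP_{y+1/m}\dd y$. This representation gives
\begin{equation}\label{eq:K}
\int K\dd\mu=\frac1\lambda,\qquad|K'(\theta)|\le\frac C{|\theta|+1/m}\quad(|\theta|\le\pi).
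\end{equation}
Let $c^\alpha_k=-K(\vartheta_\alpha-\vartheta_k)/\sigma$ for $\alpha\in\Z_m$. By \eqref{eq:K} and Parseval's identity, each $c^\alpha$ is slowly varying. Since $\int_{J_k}|\varphi|\dd\mu\le\Lambda$,
\begin{equation}\label{eq:disc}
V(\theta)=\sigma\sum_{k\in\Z_m}c_k^\alpha X_k+O(\Lambda)\qquad(\theta\in J_\alpha).
\end{equation}
This proves the assertion about cells.

Lemmas \ref{lem:gauss}--\ref{lem:rough} give $|\sum c_k\widetilde X_k|\le\Theta\|c\|_2$ with overwhelming probability, for each $c$. The cells outside the bulk contribute at most $\Lambda\|c\|_\infty$ to $\sum c_kX_k$. Taking $c=c^\alpha$ gives $|V|\le\Theta\sigma$, and hence (R1). If $|\vartheta_\alpha-\vartheta_\beta|\le2\omega$, then $\sigma\|c^\alpha-c^\beta\|_2\le\Lambda\sqrt\ell$ by \eqref{eq:K}. Since $\Theta\sqrt\ell=o(\Delta)$, we get (R2).

For (R3), take $Y_k=\widetilde\cN_k(y)$. If $Y_k\ne0$, the cutoff on $G_k'$ forces $|G_k|\le\Lambda\sqrt m\,(mH)$ at one of $O(1/(mH))$ fixed points. With coefficients $u+\sqrt t\,g$, the value of $G_k$ at such a point is a planar Gaussian whose covariance is at least $ctm$ times the identity. Hence $R_k(u)\le\Theta mH$ for \emph{every} $u$, and the derivatives of $F_k$ are at most $\Theta\sqrt{mH}$. Sum over the bulk cells contained in $J$. Lemmas \ref{lem:gauss}--\ref{lem:rough} and \eqref{eq:loc} give
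\[
|\cN(J,y)-\mu(J)\lambda Ny|\le\Theta\sqrt{\ell mH}+C\ell(mH)^2+\Lambda\le\Theta L^{1/5}=o(L^{3/10}).
\]
The term $\Lambda$ includes the two end cells and the cells outside the bulk. A union bound covers all arcs and all grid values of $y$, and monotonicity in $y$ covers the other values.
\end{proof}

\subsection{Gaussian approximation}
\begin{proof}[Proof of Proposition \ref{prop:prob}(b)]
Let $F_k,R_k$ correspond to $Y_k=\widetilde X_k$, and put $S_\alpha(u)=\sum_kc_k^\alpha F_k(u)$. These are even functions of $u$.

\smallskip
\emph{Step 1: smoothing.} Let $g'$ be an independent copy of $g$, and consider the polynomials with coefficients $u^\circ+\sqrt t\,g$ and $u^\circ+\sqrt t\,g'$. On the arc of $e^{x_*}\T$ over $J_k$, they differ by at most $\Lambda\sqrt{tm}$ with overwhelming probability. A net of $\Lambda t^{-1/4}$ points shows that the first has modulus at least $t^{1/4}\sqrt m$ on this arc, except with probability $\Lambda t^{1/4}$. When both bounds hold, their increments of argument differ by at most $\Lambda t^{1/4}$. Therefore $\E R_k(u^\circ)\le\Lambda t^{1/4}$.

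The first three derivatives of $R_k$ are at most $\Theta$. Lemma \ref{lem:smooth}, with weights $(c_k^\alpha)^2$, gives $\sum_k(c_k^\alpha)^2R_k(\eta)\le\Lambda t^{1/4}+\Theta/\sqrt L$. By Lemma \ref{lem:rough}, with overwhelming probability,
\begin{equation}\label{eq:step1}
\max_\alpha\Bigl|\sum_kc_k^\alpha\widetilde X_k-S_\alpha(\eta)\Bigr|\le\Lambda t^{1/8}.
\end{equation}
By \eqref{eq:loc} and \eqref{eq:disc}, it suffices to study $\E\Psi(S(\eta))$, where $S=(S_\alpha)_\alpha$.

\smallskip
\emph{Step 2: replacement.} Let $b_{\alpha j}=\frac12\E\,\partial_j^2S_\alpha(u^\circ)$. This is the derivative of the Gaussian mean of $\sum_kc_k^\alpha\widetilde X_k$ with respect to the variance of the $j$th coefficient. By Lemma \ref{lem:gauss} and \eqref{eq:K},
\begin{equation}\label{eq:b}
b_{\alpha j}=-\frac{(j-r)p_j}{\lambda\sigma}+O\Bigl(\frac\Lambda{m\sqrt L}\Bigr)=O(m^{-1/2}),\qquad\sum_jb_{\alpha j}b_{\beta j}=\frac b{(\lambda\sigma)^2}+O\Bigl(\frac\Lambda m\Bigr).
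\end{equation}
Define
\[
U_\alpha(u,w)=S_\alpha(u)-\sum_jb_{\alpha j}(u_j^2-1+t)+\sum_jb_{\alpha j}w_j .
\]
It equals $S_\alpha(\eta)$ when $(u_j,w_j)=(\eta_j,\eta_j^2-1+t)$. Replace these pairs, one at a time, by independent centered Gaussian pairs with the same covariance.

For $q\le3$, the derivative $\partial_j^qS_\alpha$ is $\Theta m^{-q/2}$ times a sum covered by Lemma \ref{lem:smooth}. Its mean at $u^\circ$ vanishes for odd $q$. So, for each intermediate vector $u$, with overwhelming probability,
\[
|\partial_jS_\alpha|\le\Theta m^{-1/2},\qquad|\partial_j^2S_\alpha-2b_{\alpha j}|\le\Theta m^{-1},\qquad|\partial_j^3S_\alpha|\le\Theta m^{-3/2}
\]
for all $\alpha$ and $j$. Everywhere, $|\partial_j^4S_\alpha|\le\Theta\|c^\alpha\|_1m^{-2}\le\Theta m^{-3/2}$. Hence these bounds persist when $u_j$ ranges over $[-1/t,1/t]$. The third derivatives of $\Psi\circ U$ in $(u_j,w_j)$ are then at most $\Theta m^{-3/2}$, and they are polynomially bounded on the exceptional event. By Taylor's formula, the replacements change the expectation by at most $\Theta m^{-1/2}$ in total.

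\smallskip
\emph{Step 3: covariance.} From now on $(u,w)$ is Gaussian, and $u$ has the law of $u^\circ$. By Lemma \ref{lem:gauss}, $\E U_\alpha=O(\Lambda/\sqrt L)$. The last sum in $U_\alpha$ is odd in $(u,w)$ and the rest is even, so the two parts are uncorrelated. Gaussian integration by parts gives $\Cov(S_\alpha,u_j^2)=2(1-t)^2b_{\alpha j}$. Hence
\[
\Cov(U_\alpha,U_\beta)=\Cov(S_\alpha,S_\beta)+\bigl(\Var(\eta_0^2)-2(1-t)^2\bigr)\sum_jb_{\alpha j}b_{\beta j},
\]
and the factor in parentheses is $k_4+O(t)$.

Step 1 also applies to the standard Gaussian coefficients $u^\circ+\sqrt t\,g$, with $p=1$. There $S_\alpha$ is the conditional expectation of $\sum_kc_k^\alpha\widetilde X_k$ given $u^\circ$. By \eqref{eq:step1} and Lemma \ref{lem:gauss},
\[
\Cov(S_\alpha,S_\beta)=\frac vm\sum_kc_k^\alpha(c_k^\beta+c_{-k}^\beta)+O(\Lambda t^{1/4}).
\]
Replacing the sum by an integral costs $\Lambda/L$. So does removing the factor $e^{-|k|/m}$ from the Fourier coefficients of $K$. Comparing with \eqref{eq:covZ} and using \eqref{eq:b}, we find
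\begin{equation}\label{eq:covU}
\Cov(U_\alpha,U_\beta)=C_{\alpha\beta}+O(\Lambda t^{1/4}),\qquad C_{\alpha\beta}:=\sigma^{-2}\Cov(Z(\vartheta_\alpha),Z(\vartheta_\beta)).
\end{equation}

\smallskip
\emph{Step 4: normality.} Write $(u,w)$ as a bounded linear image of a standard Gaussian vector $g\in\R^{2m+2}$. By \eqref{eq:Pi} and \eqref{eq:b},
\[
|\nabla U_\alpha(g)|\le\Theta(1+|g|/\sqrt m),\qquad\|\nabla^2U_\alpha(g)\|\le\Theta/\sqrt L .
\]
With $\E'$ denoting expectation over an independent copy $g'$, let
\[
\Gamma_{\alpha\beta}=\int_0^1\Bigl\langle\nabla U_\beta(g),\,\E'\nabla U_\alpha\bigl(ag+\sqrt{1-a^2}\,g'\bigr)\Bigr\rangle\dd a .
\]
The Gaussian covariance identity gives $\E[(U_\alpha-\E U_\alpha)f(U)]=\sum_\beta\E[\Gamma_{\alpha\beta}\partial_\beta f(U)]$ for smooth $f$ with bounded gradient (see \cite{NPV}). In particular, $\E\Gamma_{\alpha\beta}=\Cov(U_\alpha,U_\beta)$. Moreover $|\nabla\Gamma_{\alpha\beta}|\le\Theta L^{-1/2}(1+|g|/\sqrt m)$. The Gaussian Poincar\'e inequality $\|F-\E F\|_q\le C\sqrt q\,\|\nabla F\|_q$, with $q=\log m$, yields
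\[
\E\max_{\alpha,\beta}|\Gamma_{\alpha\beta}-\E\Gamma_{\alpha\beta}|\le\Theta/\sqrt L .
\]
Let $\mathcal Z=(Z(\vartheta_\alpha)/\sigma)_\alpha$ be independent of $U$. Differentiate $\E\Psi(\sqrt a\,(U-\E U)+\sqrt{1-a}\,\mathcal Z)$ in $a$, and integrate by parts in both vectors. With \eqref{eq:covU}, this gives
\[
|\E\Psi(U-\E U)-\E\Psi(\mathcal Z)|\le\Lambda\,\E\max_{\alpha,\beta}|\Gamma_{\alpha\beta}-C_{\alpha\beta}|\le\Lambda t^{1/4}+\Theta/\sqrt L .
\]
All the errors in Steps 1--4 tend to zero, even after multiplication by $\Lambda$.
\end{proof}

\section{Small ball estimates}\label{sec:small}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) By $\cA1$ and $\cA2$, we have $\sum|\xi_j|\le m^C$ and $|\xi_0|,|\xi_m|\ge m^{-C}$ with the required probability. This bounds the moduli of the zeros. Conditioning on all coefficients except $\xi_0$, or except $\xi_0$ and $\xi_1$, gives
\[
\Pr(|G(z)|\le a)\le C\min\bigl(a,a^2/|\operatorname{Im}z|\bigr)\le Ca^{3/2}|\operatorname{Im}z|^{-1/2}.
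\]
Extend the segments to have length at least $1/m$. On each of the curves, the expected length of $\{|G|\le a\}$ is $O(a^{3/2})$. Since $|G'|\le m^C$ in the annulus, a point with $|G|\le a/2$ makes this length at least $am^{-C}$. This has probability at most $m^Ca^{1/2}$. Take $a$ to be a large negative power of $m$.

(b) Condition on $\xi_1,\dots,\xi_m$. As $\xi_0$ varies, the zeros move along the curve $\operatorname{Im}G=0$ with speed $1/|G'|$. This curve is algebraic of degree $m$, so by Crofton's formula its length in the unit disk is $O(m)$. Since the density of $\xi_0$ is bounded,
\[
\E\sum_{|z_j|\le1}|G'(z_j)|^{-1}\le Cm .
\]
Apply Markov's inequality to $G$ and to $G^*(z)=z^mG(1/z)$, noting that $|G'(z_j)|=|z_j|^{m-2}|(G^*)'(1/z_j)|$. This proves the bound on $G'(z_j)$. Within distance $1/m$ of $z_j$ we have $|G''|\le m^C\max(1,|z_j|)^m$, so the zeros are separated. Their distance from the two circles is bounded below by (a).

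(c) On the disk of radius $2a$ about $\zeta$ we have $|G|\le m^Ce^{Cma}$, while $|G(\zeta)|\ge m^{-C}$. By Jensen's formula, at most $C(ma+\log m)$ zeros lie within distance $a$ of $\zeta$. Summing over dyadic values of $a$ between $\varrho$ and $1$ gives (c).
\end{proof}

The same proofs of (a) and (c) apply to the complex Gaussian coefficients used in Lemma \ref{lem:gauss}.

\end{document}
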